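\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Retr}{Retr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Lag}{\mathcal{L}}

\title{A Short Complexity Proof for the Inexact Manifold Proximal Linear Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
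Zheng, Yu, Ma, and Xue proved that their inexact manifold proximal linear (IManPL) algorithm reaches an $\epsilon$-stationary point within $O(\epsilon^{-2})$ main iterations and $O(\epsilon^{-3})$ first-order oracle calls, and that its accumulation points are stationary. We give a short, self-contained proof of all three statements. One identity and the arithmetic--geometric mean inequality give sufficient decrease under both adaptive stopping criteria. The algorithm and the assumptions are unchanged, and the bound on main iterations improves by a factor of at least two. The range of the high accuracy parameter grows from $(0,1/4)$ to $(0,1)$, which is sharp for the main iterations.
\end{abstract}
\noindent\textbf{Keywords:} Composite Optimization, Manifold Optimization, Proximal Linear Algorithm, Inexactness, Oracle Complexity

\section{Introduction}

We study the problem
\begin{equation}\label{problem}
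\min_{z\in\M}\ F(z):=f(z)+h(c(z)),
\end{equation}
in which $\M\subset\R^n$ is a compact embedded submanifold, $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are smooth, and $h:\R^m\to\R$ is convex. Two standard instances take $\M$ to be the Stiefel manifold and $h$ to be a multiple of the $\ell_1$ norm. They are sparse principal component analysis, where $c(U)=U$ \citep{chen2020}, and sparse spectral clustering, where $c(U)=UU^\top$ \citep{wang2022}.

\subsection{Existing Analyses and Their Difficulties}

Fix a step size $t>0$. For $z\in\M$ and $x\in\R^n$, define the convex models
\[
\psi_z(x):=f(z)+\langle\nabla f(z),x\rangle+h\bigl(c(z)+\nabla c(z)x\bigr),
\qquad
\phi_z(x):=\psi_z(x)+\frac{1}{2t}\|x\|^2 .
\]
Both equal $F(z)$ at $x=0$. Let $x^\star(z)$ minimize $\phi_z$ over the tangent space $\T_z\M$. The error of a tangent vector $x$ and the best possible model decrease are
\[
e_z(x):=\phi_z(x)-\phi_z(x^\star(z)),\qquad \Delta(z):=e_z(0).
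\]
The manifold proximal linear method of \citet{wang2022} moves along $x^\star(z)$. The IManPL algorithm of \citet{zheng2025}, restated as Algorithm~\ref{alg:outer}, accepts any $x\in\T_z\M$ that meets a low or a high accuracy condition:
\begin{equation}\label{acc}
e_z(x)\le
\begin{cases}
\rho_l\bigl(F(z)-\phi_z(x)\bigr), & \text{(LACC)},\\[2pt]
\rho_h\|x\|^2/(2t), & \text{(HACC)}.
\end{cases}
\end{equation}
This pair of conditions comes from the Euclidean method of \citet{zheng2024}.

\begin{algorithm}[ht]
\caption{IManPL with a Fixed Step Size \citep{zheng2025}}\label{alg:outer}
\begin{algorithmic}
\STATE \textbf{Input:} $z_0\in\M$, $t>0$, a retraction $\Retr$, and one of the two conditions in \eqref{acc}.
\FOR{$k=0,1,\ldots$}
\STATE Find $x_k\in\T_{z_k}\M$ that satisfies the chosen condition at $z=z_k$.
\STATE Let $\alpha_k$ be the largest $\alpha\in\{1,1/2,1/4,\ldots\}$ for which
\begin{equation}\label{armijo}
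F\bigl(\Retr_{z_k}(\alpha x_k)\bigr)\le\tfrac12\bigl(F(z_k)+\psi_{z_k}(\alpha x_k)\bigr).
\end{equation}
\STATE Set $z_{k+1}=\Retr_{z_k}(\alpha_kx_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\rho_l>0$ or $\rho_h\in(0,1/4)$, \citet{zheng2025} prove three theorems. The first bounds the number of main iterations by $O(\epsilon^{-2})$. The second shows that accumulation points are stationary. The third, their main result, bounds the total number of dual accelerated proximal gradient (APG) steps by $O(\epsilon^{-3})$.

Much of their proof goes into a uniform lower bound on $\alpha_k$. It compares $\|x_k\|$ with $\|x^\star(z_k)\|$ through inequalities with a free parameter. The parameter is tuned once to reduce (HACC) to (LACC), which causes the restriction $\rho_h<1/4$, and again to analyze the line search. Stationarity is obtained from an auxiliary proximal point sequence and a comparison theorem of \citet{drusvyatskiy2019}. The APG rate is taken from \citet{tseng2008}.

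We know of no other proof of these theorems, but several analyses of other algorithms are close. Condition (LACC) is equivalent to the multiplicative criterion of \citet{bonettini2016} and \citet{lee2019} for Euclidean problems. Lemma~3 of the latter bounds $\alpha_k$ from below, again by strong convexity and a tuned parameter. \citet{antil2026} uses a duality gap form of (HACC), with any $\rho_h<1$, in a Hilbert space trust-region method for linear $c$. That analysis rests on a weighted Young inequality and a comparison of step lengths, and its complexity bound counts outer iterations. On manifolds, \citet{he2025} obtain $O(\epsilon^{-3})$ for a variable metric method with a criterion similar to (HACC). \citet{jiang2025} obtain the same order for a different method when $c$ is the identity.

\subsection{Our Approach and Contributions}

The definitions give, for every $x\in\T_z\M$,
\begin{equation}\label{identity}
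F(z)-\psi_z(x)=\Delta(z)+\frac{\|x\|^2}{2t}-e_z(x).
\end{equation}
Condition (LACC) says that the error is at most a fraction of the first term on the right. Condition (HACC) says that it is at most a fraction of the second. Either way, the left side $\delta$ dominates a positive combination of the two terms, so $\delta^2$ is at least a constant times $\Delta(z)\|x\|^2$. A line search that backtracks decreases $F$ by at least a constant times $\delta^2/\|x\|^2$, as in the classical argument of Zoutendijk \citep[see][Chapter~3]{nocedal2006}. The length $\|x\|$ cancels, so it never has to be estimated in the descent argument.

This observation leads to the following results.
\begin{enumerate}[(i)]
\item We prove sufficient decrease under both conditions at once. The proof uses no strong convexity inequality, no auxiliary parameter, and no reduction of one condition to the other.
\item We recover Theorems 1--3 of \citet{zheng2025}, with the same numbering, for all $t>0$, $\rho_l>0$, and $\rho_h\in(0,1)$. Remarks~\ref{rem:outer} and~\ref{rem:inner} check that our bounds imply theirs, including the constants.
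\item We assume no convergence theorem. The only outside facts are the standard ones listed in Section~\ref{sec:prelim}.
\end{enumerate}

The other ingredients are known. Model decrease is a classical measure of progress \citep{cartis2011,bonettini2016}. Passing to the limit in the subproblem is a usual device for surrogate methods \citep{razaviyayn2013}. Lemma~\ref{lem:model} is a pullback bound in the manner of \citet{boumal2019}, and versions of it appear in \citet{zheng2025} and \citet[Lemma~4.1]{jiang2025}. The proof of Lemma~\ref{lem:apg} is the telescoping argument of \citet{tseng2008}, written out for our Lagrangian. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.19\textwidth}|p{0.41\textwidth}|p{0.30\textwidth}|}
\hline
Step & \citet{zheng2025} & This paper\\
\hline
Sufficient decrease & step comparison, reduction to (LACC), and two tuned parameters (Lemmas 3--5) & identity \eqref{identity} and $(u+v)^2\ge4uv$\\
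\hline
Accumulation points & weak convexity, proximal point comparison, and limits of normal multipliers & one limit of function values\\
\hline
APG gap & quoted from \citet{tseng2008} & proved by three inequalities\\
\hline
Range of $\rho_h$ & $(0,1/4)$ & $(0,1)$\\
\hline
\end{tabular}
\caption{Ingredients of the two analyses of IManPL.}\label{tab}
\end{table}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:outer} treats the main iterations, Section~\ref{sec:inner} counts the oracle calls, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Assumptions}\label{sec:prelim}

Vectors carry the Euclidean norm and matrices the spectral norm. The following assumption is that of \citet{zheng2025} and is in force throughout.

\begin{assumption}\label{ass}
The gradient $\nabla f$ is $L_f$-Lipschitz and the Jacobian $\nabla c$ is $L_c$-Lipschitz on $\R^n$. The function $h$ is convex and $L_h$-Lipschitz on $\R^m$. The manifold $\M$ is compact.
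\end{assumption}

The orthogonal projector $P_z$ onto $\T_z\M$ is continuous in $z$. A retraction is a smooth map $(z,x)\mapsto\Retr_z(x)$ from the tangent bundle to $\M$ such that $\Retr_z(0)=z$ and the differential of $\Retr_z$ at $0$ is the identity. There are constants $M_1,M_2>0$ with
\begin{equation}\label{retr}
\|\Retr_z(x)-z\|\le M_1\|x\|,\qquad \|\Retr_z(x)-z-x\|\le M_2\|x\|^2
\end{equation}
for all $z\in\M$ and $x\in\T_z\M$. This follows from Taylor's formula and compactness when $\|x\|\le1$, and from the boundedness of $\M$ otherwise \citep[Appendix~B]{boumal2019}. Put
\begin{gather*}
L:=L_f+L_hL_c,\qquad G_c:=\max_{\M}\|\nabla c\|,\qquad G_F:=\max_{\M}\|\nabla f\|+L_hG_c,\\
K:=LM_1^2+2G_FM_2,\qquad F_\star:=\min_{\M}F.
\end{gather*}

We use three textbook facts from convex analysis.
\begin{enumerate}[(a)]
\item A proper, closed, $\nu$-strongly convex function $g$ on a Euclidean space has a unique minimizer $u^\star$, and
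\begin{equation}\label{growth}
g(u)\ge g(u^\star)+\frac{\nu}{2}\|u-u^\star\|^2\quad\text{for all }u.
\end{equation}
\item The conjugate $h_\star$ of $h$ is proper, closed, and convex. Its domain $\Lambda$ has diameter $D_{h_\star}\le2L_h$, and $h(y)=\sup_{\lambda\in\Lambda}\{\langle\lambda,y\rangle-h_\star(\lambda)\}$ \citep[Theorem~12.2 and Corollary~13.3.3]{rockafellar1970}.
\item If $g$ is convex and differentiable, the subdifferential of $v\mapsto g(v)+h(b+Av)$ is $\nabla g(v)+A^\top\partial h(b+Av)$ \citep[Theorems~23.8 and~23.9]{rockafellar1970}.
\end{enumerate}

\begin{definition}[\citealp{zheng2025}]
A point $z\in\M$ is \emph{stationary} if
\[
0\in P_z\bigl(\nabla f(z)+\nabla c(z)^\top\partial h(c(z))\bigr).
\]
It is \emph{$\epsilon$-stationary} if $r(z):=\|x^\star(z)\|/t\le\epsilon$.
\end{definition}

Applying \eqref{growth} to $\phi_z$ on $\T_z\M$ gives
\begin{equation}\label{errbound}
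e_z(x)\ge\frac{\|x-x^\star(z)\|^2}{2t},\qquad\text{and in particular}\qquad \Delta(z)\ge\frac t2\,r(z)^2 .
\end{equation}
From now on, $\rho_l>0$ and $\rho_h\in(0,1)$. The chosen condition enters our bounds through two numbers:
\[
(\sigma,\kappa):=
\begin{cases}
\bigl(1/(1+\rho_l),\ \sqrt{1+1/\rho_l}\,\bigr) & \text{for (LACC)},\\[2pt]
\bigl(1-\rho_h,\ 1+1/\sqrt{\rho_h}\,\bigr) & \text{for (HACC)}.
\end{cases}
\]

\section{Convergence of the Main Iterations}\label{sec:outer}

In this section, the directions $x_k$ may come from any subproblem solver.

\subsection{A Technical Lemma}

\begin{lemma}[Model Bound]\label{lem:model}
For all $z\in\M$ and $x\in\T_z\M$, we have $F(\Retr_z(x))\le\psi_z(x)+\frac K2\|x\|^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Let $u=\Retr_z(x)-z$. At $z+u$, the linearizations of $f$ and $c$ about $z$ have errors at most $\frac{L_f}2\|u\|^2$ and $\frac{L_c}2\|u\|^2$. Since $h$ is $L_h$-Lipschitz and $\psi_z$ is $G_F$-Lipschitz,
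\[
F(z+u)\le\psi_z(u)+\frac L2\|u\|^2\le\psi_z(x)+G_F\|u-x\|+\frac L2\|u\|^2 .
\]
Now apply \eqref{retr}.
\end{proof}

\subsection{Iteration Complexity}

\begin{lemma}[Sufficient Decrease]\label{lem:descent}
Each line search in Algorithm~\ref{alg:outer} terminates, and
\[
F(z_k)-F(z_{k+1})\ge\frac{\sigma\,\Delta(z_k)}{2\max\{1,tK\}} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Write $z=z_k$, $x=x_k$, $\Delta=\Delta(z)$, $e=e_z(x)$, $q=\|x\|^2/(2t)$, and $\delta=F(z)-\psi_z(x)$. Identity \eqref{identity} reads $\delta=\Delta+q-e$. Condition (LACC) reads $e\le\rho_l(\Delta-e)$ and gives $\delta\ge\sigma\Delta+q$. Condition (HACC) reads $e\le\rho_hq$ and gives $\delta\ge\Delta+\sigma q$. Since $\sigma\le1$ and $(u+v)^2\ge4uv$, both cases yield
\begin{equation}\label{key}
\delta\ge\sigma(\Delta+q)\qquad\text{and}\qquad\delta^2\ge4\sigma\Delta q .
\end{equation}

By convexity, $F(z)-\psi_z(\alpha x)\ge\alpha\delta$ for $\alpha\in(0,1]$. If $\alpha$ violates \eqref{armijo}, then Lemma~\ref{lem:model} gives $K\alpha^2\|x\|^2>F(z)-\psi_z(\alpha x)$, and so
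\begin{equation}\label{reject}
2tK\alpha q>\delta .
\end{equation}
As $\delta\ge\sigma q$, this forces $q>0$ and $2tK\alpha>\sigma$. Hence the line search terminates.

The accepted step satisfies $F(z)-F(z_{k+1})\ge\frac12\bigl(F(z)-\psi_z(\alpha_kx)\bigr)\ge\alpha_k\delta/2$. If $\alpha_k=1$, this is at least $\sigma\Delta/2$. Otherwise \eqref{reject} holds for $\alpha=2\alpha_k$, and \eqref{key} gives
\[
\frac{\alpha_k\delta}{2}\ge\frac{\delta^2}{8tKq}\ge\frac{\sigma\Delta}{2tK}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:outer}
For every $\epsilon>0$, Algorithm~\ref{alg:outer} reaches an $\epsilon$-stationary iterate. The index $k_\epsilon$ of the first one satisfies
\[
k_\epsilon\le\left\lfloor\frac{F(z_0)-F_\star}{\beta\epsilon^2}\right\rfloor,
\qquad\text{where}\quad\beta:=\frac{\sigma t}{4\max\{1,tK\}} .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
By Lemma~\ref{lem:descent} and \eqref{errbound}, an update from a point with $r(z_k)>\epsilon$ lowers $F$ by at least $\beta\epsilon^2$. The total decrease is at most $F(z_0)-F_\star$.
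\end{proof}

\begin{remark}\label{rem:outer}
Theorem 1 of \citet{zheng2025} is this bound with $\beta$ replaced by
\[
\beta_0=\frac{t}{8(1+\rho)}\min\Bigl\{1,\frac{c_1}{2tK'}\Bigr\}.
\]
There $c_1\le2$ and $K'=L\max\{M_1^2,1\}+2G_FM_2\ge K$. For (LACC) they have $\rho=\rho_l$, and for (HACC) they have $\rho=\rho_h/(1-2\sqrt{\rho_h})\ge\rho_h/(1-\rho_h)$. In both cases $1/(1+\rho)\le\sigma$, so $\beta\ge2\beta_0$.
\end{remark}

\subsection{Accumulation Points}

\begin{theorem}\label{thm:limit}
Every accumulation point $\bar z$ of an infinite sequence $\{z_k\}$ generated by Algorithm~\ref{alg:outer} is stationary.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $F\ge F_\star$ on $\M$, Lemma~\ref{lem:descent} gives $\Delta(z_k)\to0$. Fix $v\in\R^n$. By the definition of $\Delta$,
\[
\phi_{z_k}(P_{z_k}v)\ge F(z_k)-\Delta(z_k).
\]
Along a subsequence converging to $\bar z\in\M$, continuity gives $\phi_{\bar z}(P_{\bar z}v)\ge F(\bar z)=\phi_{\bar z}(0)$. Thus $0$ minimizes the convex function $v\mapsto\phi_{\bar z}(P_{\bar z}v)$. By fact (c), its subdifferential at $0$ is $P_{\bar z}\bigl(\nabla f(\bar z)+\nabla c(\bar z)^\top\partial h(c(\bar z))\bigr)$, so this set contains $0$.
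\end{proof}

\begin{remark}[Sharpness; not used later]
Theorems~\ref{thm:outer} and~\ref{thm:limit} fail for $\rho_h=1$. Let $\M$ be the unit sphere in $\R^3$, with $\Retr_z(x)=(z+x)/\|z+x\|$. Take $h=0$ and $f(z)=\langle p,z\rangle$, where $\|p\|=1$. Suppose that $-3/4\le F(z)\le-1/2$, and put $g=P_zp$. Then $x^\star(z)=-tg$ and $r(z)=\|g\|\ge\sqrt7/4$.

For any tangent $v\perp g$, the direction $x=-tg+v$ has $e_z(x)=\|v\|^2/(2t)$, so it satisfies (HACC) with $\rho_h=1$. Here $\delta=t\|g\|^2>0$. By \eqref{reject}, the line search therefore ends, at some $\alpha$ with
\[
F(z)-\alpha t\le F(\Retr_z(\alpha x))=\frac{F(z)-\alpha t\|g\|^2}{\sqrt{1+\alpha^2\|x\|^2}}\le F(z).
\]
The right inequality forces $\alpha\|v\|\le1+2t$. The left one then bounds the decrease by $t(1+2t)/\|v\|$. Start at $F(z_0)=-1/2$ and choose $\|v_k\|=2^{k+3}t(1+2t)$. The total decrease is at most $1/4$, so $\|P_{z_k}p\|\ge\sqrt7/4$ for all $k$.
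\end{remark}

\section{Subproblem Solver and First-Order Oracle Complexity}\label{sec:inner}

\subsection{The Solver and Its Stopping Test}

Fix a main iteration $k$. Write $z=z_k$, $P=P_z$, and $B=\nabla c(z)$. For $x\in\T_z\M$ and $\lambda\in\Lambda$, let
\[
\Lag(x,\lambda):=f(z)+\langle\nabla f(z),x\rangle+\frac{\|x\|^2}{2t}+\langle\lambda,c(z)+Bx\rangle-h_\star(\lambda).
\]
This function is convex in $x$ and concave in $\lambda$. By fact (b), $\phi_z(x)=\sup_{\lambda\in\Lambda}\Lag(x,\lambda)$. The dual function is $d(\lambda):=\min_{x\in\T_z\M}\Lag(x,\lambda)$. Completing the square in $x$ gives
\begin{equation}\label{square}
\Lag(x,\lambda)=d(\lambda)+\frac{\|x-\xi(\lambda)\|^2}{2t},
\qquad\text{where}\quad\xi(\lambda):=-tP\bigl(\nabla f(z)+B^\top\lambda\bigr).
\end{equation}

Algorithm~\ref{alg:inner} maximizes $d$. Its update of $\mu^j$ is one evaluation of a proximal mapping of $h_\star$, and this counts as one oracle call. Since $d(\lambda^j)\le\phi_z(x^\star(z))$, the gap $\Gamma_j$ is at least $e_z(\bar x^j)$. Hence the output satisfies \eqref{acc}.

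\begin{algorithm}[ht]
\caption{APG for the Dual Subproblem \citep{tseng2008,zheng2025}}\label{alg:inner}
\begin{algorithmic}
\STATE \textbf{Input:} $\lambda^0=\mu^0\in\Lambda$, $w_0=0$, and $\ell>0$ with $t\|BP\|^2\le\ell\le tG_c^2$.
\FOR{$j=1,2,\ldots$}
\STATE Set $w_j=\bigl(1+\sqrt{1+4w_{j-1}^2}\,\bigr)/2$ and compute
\begin{align*}
y^j&=\xi\bigl((1-1/w_j)\lambda^{j-1}+\mu^{j-1}/w_j\bigr),\\
\mu^j&=\argmin_{\lambda\in\Lambda}\Bigl\{\frac\ell2\|\lambda-\mu^{j-1}\|^2-w_j\Lag(y^j,\lambda)\Bigr\},\\
\lambda^j&=(1-1/w_j)\lambda^{j-1}+\mu^j/w_j,\\
\bar x^j&=\frac{1}{w_j^2}\sum_{i=1}^jw_iy^i,\qquad\Gamma_j=\phi_z(\bar x^j)-d(\lambda^j).
\end{align*}
\STATE Return $x_k=\bar x^j$ if $\Gamma_j$ is at most the chosen right side of \eqref{acc} at $x=\bar x^j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The weights satisfy $w_1=1$, $w_j^2=w_{j-1}^2+w_j$, and $w_j\ge w_{j-1}+1/2$. Therefore $w_j^2=\sum_{i=1}^jw_i$ and $w_j\ge(j+1)/2$ for $j\ge1$.

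This is Algorithm 2 of \citet{zheng2025} with the counter starting at $1$. In their notation, $w_j=1/\gamma_{j-1}$, $\lambda^j=\lambda_a^j$, $\mu^j=\lambda_b^j$, and $y^j=\xi(\lambda_c^j)$. Since $\xi$ is affine, $\bar x^j=\xi(\lambda_{c,erg}^j)$. Their step size is $1/\ell$ with $\ell=t\|BPB^\top\|=t\|BP\|^2$, and their nondegeneracy condition says exactly that this $\ell$ is positive.

\subsection{Total Number of Oracle Calls}

\begin{lemma}[Duality Gap]\label{lem:apg}
The iterates of Algorithm~\ref{alg:inner} satisfy $\Gamma_j\le2\ell D_{h_\star}^2/(j+1)^2$ for all $j\ge1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:apg}]
All $\lambda^j$ and $\mu^j$ lie in the convex set $\Lambda$. The updates give
\[
w_j\bigl(y^j-\xi(\lambda^j)\bigr)=tPB^\top(\mu^j-\mu^{j-1}),
\qquad
w_j^2\lambda^j=w_{j-1}^2\lambda^{j-1}+w_j\mu^j .
\]
For every $\lambda\in\Lambda$, it follows that
\begin{align*}
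w_j^2d(\lambda^j)
&\ge w_j^2\Lag(y^j,\lambda^j)-\frac\ell2\|\mu^j-\mu^{j-1}\|^2\\
&\ge w_{j-1}^2d(\lambda^{j-1})+w_j\Lag(y^j,\mu^j)-\frac\ell2\|\mu^j-\mu^{j-1}\|^2\\
&\ge w_{j-1}^2d(\lambda^{j-1})+w_j\Lag(y^j,\lambda)+\frac\ell2\|\lambda-\mu^j\|^2-\frac\ell2\|\lambda-\mu^{j-1}\|^2 .
\end{align*}
The first line uses \eqref{square} and $t\|BP\|^2\le\ell$. The second uses the concavity of $\Lag(y^j,\cdot)$ and $\Lag(y^j,\lambda^{j-1})\ge d(\lambda^{j-1})$. The third is \eqref{growth} for the problem that defines $\mu^j$. Summing over the first $j$ iterations and using the convexity of $\Lag(\cdot,\lambda)$, we get
\[
w_j^2d(\lambda^j)\ge\sum_{i=1}^jw_i\Lag(y^i,\lambda)-\frac\ell2\|\lambda-\mu^0\|^2\ge w_j^2\Lag(\bar x^j,\lambda)-\frac\ell2D_{h_\star}^2 .
\]
Taking the supremum over $\lambda\in\Lambda$ gives $w_j^2\Gamma_j\le\ell D_{h_\star}^2/2$. Finally, $w_j\ge(j+1)/2$.
\end{proof}

Let $J_k$ be the number of oracle calls in main iteration $k$. As in \citet{zheng2025}, the cost of producing the first $\epsilon$-stationary iterate is $J(\epsilon):=\sum_{k<k_\epsilon}J_k$.

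\begin{theorem}\label{thm:total}
Run Algorithm~\ref{alg:outer} with Algorithm~\ref{alg:inner} as its subproblem solver, under (LACC) with $\rho_l>0$ or (HACC) with $\rho_h\in(0,1)$. Whenever $r(z_k)>0$, the solver stops after $J_k\le\max\{1,2\kappa G_cD_{h_\star}/r(z_k)\}$ oracle calls. Consequently, for every $\epsilon>0$,
\[
J(\epsilon)\le\left\lfloor\frac{F(z_0)-F_\star}{\beta\epsilon^2}\right\rfloor\max\left\{1,\frac{2\kappa G_cD_{h_\star}}{\epsilon}\right\}=O(\epsilon^{-3}).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Write $z=z_k$ and $x^\star=x^\star(z)$, and suppose that the stopping test fails at step $j$. Together with \eqref{errbound} and $e_z(\bar x^j)\le\Gamma_j$, the failure gives
\begin{align*}
\frac{\|x^\star\|^2}{2t}&\le\Delta(z)=e_z(\bar x^j)+\bigl(F(z)-\phi_z(\bar x^j)\bigr)\le\Bigl(1+\frac1{\rho_l}\Bigr)\Gamma_j&&\text{for (LACC)},\\
\|x^\star\|&\le\|\bar x^j-x^\star\|+\|\bar x^j\|\le\Bigl(1+\frac1{\sqrt{\rho_h}}\Bigr)\sqrt{2t\Gamma_j}&&\text{for (HACC)}.
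\end{align*}
In both cases, Lemma~\ref{lem:apg} and $\ell\le tG_c^2$ yield
\[
r(z)\le\kappa\sqrt{2\Gamma_j/t}\le\frac{2\kappa G_cD_{h_\star}}{j+1}.
\]
So if $r(z)>0$, the test cannot fail forever. Either $J_k=1$, or the last display holds with $j+1=J_k$. This proves the bound on $J_k$. In particular, the run is well defined as long as $r(z_k)>\epsilon$, and Theorem~\ref{thm:outer} bounds the number of these iterations.
\end{proof}

\begin{remark}\label{rem:inner}
Theorem 3 of \citet{zheng2025}, with the value $C=2$ that they give for their numerical constant, reads
\[
J(\epsilon)\le\left\lfloor\frac{F(z_0)-F_\star}{\beta_0\epsilon^2}\right\rfloor\left\lceil\max\left\{2,\frac{2\kappa G_cD_{h_\star}}{\epsilon}\right\}\right\rceil .
\]
Since $\beta\ge2\beta_0$, Theorem~\ref{thm:total} implies it under both conditions. The two values of $\kappa$ are theirs, and the last proof is a shortened, contrapositive form of their termination argument.
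\end{remark}

\section{Conclusion}\label{sec:conclusion}

Each stopping condition of IManPL absorbs the subproblem error into one of the two nonnegative terms of \eqref{identity}. As a result, every main iteration lowers $F$ by a fixed fraction of the best model decrease. This gives the $O(\epsilon^{-2})$ iteration bound and the stationarity of accumulation points. One telescoping sum for the dual solver then gives the $O(\epsilon^{-3})$ oracle bound, for every $\rho_l>0$ and every $\rho_h\in(0,1)$.

\end{document}
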